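\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\coker}{coker}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

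\numberwithin{equation}{section}

\begin{document}

\title{Density of Free Modules over Finite Group Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\R$ be a commutative finite chain ring with residue field $\F_q$ of characteristic $p$, and let $G$ be a finite group. We show that the proportion of free modules among the submodules of $(\R G)^n$ of size $|\R G|^k$ converges as $k$ and $n-k$ go to infinity, and we find all pairs $(\R,G)$ for which the limit is positive. It is positive if $p\nmid |G|$. If $p$ divides $|G|$, it is positive exactly when $\R$ is a field and a Sylow $p$-subgroup $S$ either is cyclic with $|N_G(S):C_G(S)|\le 2$, or is generalized quaternion and has a normal complement. This decides when a random quasi-group code is free with positive limiting probability. It also decides, for fixed $G$ and $q$, when the number of homomorphisms $G\to \GL_N(\F_q)$ has the order of magnitude $q^{(1-1/|G|)N^2}$ found by Liebeck and Shalev in the coprime case.
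\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A linear code over a finite ring need not have a basis, and it is natural to ask how often a random code has one. For a finite chain ring $\R$ this was answered by Byrne, Horlemann, Khathuria and Weger \cite{bhkw}. Among the submodules of $\R^n$ of size $|\R|^k$, with $0<k/n<1$ fixed, the proportion of free ones tends to a positive limit. This limit does not depend on the rate $k/n$, and its reciprocal is a $q$-series close to those in the Andrews-Gordon identities. The series was evaluated in \cite{do}, and densities of free codes with good minimum distance were studied in \cite{hww}.

In this paper we ask what happens when the codes are required to have a given group of symmetries. The codes over $\R$ that are invariant under a free action of a finite group $G$ on the coordinates are the submodules of $(\R G)^n$, known as quasi-group codes (see \cite{bw} for the case of fields). For which groups do the free ones still have positive density? The results of \cite{bhkw} cover the trivial group, and also cyclic $p$-groups over fields of characteristic $p$, whose group algebras are chain rings. They rest on a list of all modules, and for most group rings there is no such list.

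We answer the question for every finite group $G$ and every commutative finite chain ring $\R$. Let $\F_q$ be the residue field of $\R$, let $p$ be its characteristic and let $S$ be a Sylow $p$-subgroup of $G$. The density as $k,n-k\to\infty$ always exists, and it is positive if $S$ is trivial. Otherwise it is positive in just two situations, and in both $\R$ is a field. In the first, $S$ is cyclic and $G$ induces at most two automorphisms on it. In the second, $S$ is generalized quaternion and has a normal complement.

The dividing line is therefore not the representation type. If $G$ is the non-abelian group of order $21$, then $\F_7G$ has finitely many indecomposable modules, all uniserial, and yet the density is zero. The local ring $\F_2Q_8$ is not a chain ring and has infinitely many indecomposable modules, and yet the density is positive. It is zero again for $\F_2\SL_2(3)$, although the Sylow subgroup is the same.

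The classification has a consequence in asymptotic group theory. For $p\nmid|G|$, Liebeck and Shalev \cite{ls} proved that $|\Hom(G,\GL_N(\F_q))|$ has order of magnitude $q^{(1-1/|G|)N^2}$, and they gave an example showing that some such hypothesis is needed. The leading term was found in \cite{bg}. In the modular case, estimates of this kind were obtained by counting only the completely reducible representations, see \cite{bate} and \cite[Section 5.1]{bg}. We show that, for fixed $q$, the estimate holds for the set of all representations exactly for the groups on our list.

Our counting weights each module by the inverse of the order of its automorphism group. This idea is due to Cohen and Lenstra \cite{cl}; see \cite{fulman} for its link with the Andrews-Gordon identities. The weight is governed by an invariant that we call the excess, which is the inner product of Benson and Parker \cite{bp} with the contribution of the Brauer characters removed. The proof comes down to a dichotomy. Either the excess grows quadratically with the non-projective part of a module, or it is bounded above on an infinite family of modules without projective summands. For quaternion Sylow subgroups we rely on theorems of Carlson \cite{carlson}, Crawley-Boevey \cite{cb}, and Gorenstein and Walter \cite{gw}, which are stated where they are used.

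Section \ref{sec:prelim} introduces the excess and the counting formulas. Section \ref{sec:dens} expresses the density as a series and decides when this series converges. Section \ref{sec:codes} contains the applications to codes and to homomorphisms, and Section \ref{sec:concl} lists two questions that remain open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\R$ is a commutative finite chain ring with maximal ideal $\langle\pi\rangle$, nilpotency index $s$ and residue field $\F_q$ of characteristic $p$. We let $G$ be a finite group with Sylow $p$-subgroup $S$. Modules are finitely generated left modules, and $\ell(M)$ is the length of $M$ over $\R$. We write $(x)_m=\prod_{i=1}^m(1-x^i)$ for $0\le m\le\infty$. The generalized quaternion groups are the $2$-groups $Q_8,Q_{16},\dots$. For standard facts of modular representation theory we refer to \cite{alperin,benson}.

\subsection{Modules over Symmetric Algebras}

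In this subsection and the next, $\R$ may also be an infinite field of characteristic $p$.

An $\R$-algebra $A$ of finite length is \emph{symmetric} if $A\cong\Hom_\R(A,\R)$ as bimodules. The group ring $\R G$ is symmetric, and if $A$ is symmetric then so is $\eps A\eps$ for every idempotent $\eps$. Over a symmetric algebra the projective and injective modules coincide, and the projective cover of a simple module $T$ has socle $T$. For $P$ projective, $\Hom_A(P,M)$ is naturally the $\R$-dual of $\Hom_A(M,P)$.

A module is \emph{projective-free} if it has no non-zero projective summand. Every module $M$ is the direct sum of a projective module and a projective-free module $\core(M)$, which is unique up to isomorphism. We denote by $\Omega M$ the kernel of the projective cover of $M$, and by $\underline{\Hom}$ the homomorphisms modulo those that factor through a projective module. These are the morphisms of the \emph{stable category}, which is triangulated, with distinguished triangles coming from short exact sequences.

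Let $\Lambda$ be the Grothendieck group of $A$-modules, and let $\Lambda_0\subseteq\Lambda$ be generated by the classes of the projective modules. All algebras for which we use the following notation have a non-singular Cartan matrix, that is, $\Lambda_0$ has finite index in $\Lambda$. There is then a unique bilinear form on $\Lambda\otimes\Q$ with
$$\langle P,M\rangle=\ell(\Hom_A(P,M))\qquad\text{for $P$ projective},$$
and it is symmetric. In particular $\langle A,M\rangle=\ell(M)$. If $A$ is local, then
\begin{equation}\label{eq:localform}
\langle M,N\rangle=\ell(M)\ell(N)/\ell(A).
\end{equation}
If $A=\R G$, let $\chi_M$ be the sum of the Brauer characters of the composition factors of $M$. Since $[P]=s[P/\pi P]$ for $P$ projective, the orthogonality relations give
\begin{equation}\label{eq:brauer}
\langle M,N\rangle=\frac1{s|G|}\sum_{g\ p\text{-regular}}\chi_M(g)\overline{\chi_N(g)}.
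\end{equation}
Hence the form is positive definite for group rings.

\subsection{The Excess of a Module}

\begin{definition}
For $A$-modules $M,N$ we put
$$\delta(M,N):=\ell(\Hom_A(M,N))-\langle M,N\rangle,$$
and we call $\delta(M):=\delta(M,M)$ the \emph{excess} of $M$. A subscript indicates the algebra or the group when necessary.
\end{definition}

The function $\delta$ is additive on direct sums in each argument, and it vanishes when either argument is projective. Thus $\delta(M)=\delta(\core M)$.

\begin{lemma}\label{lem:stable}
Let $A$ and $B$ be symmetric $\R$-algebras with non-singular Cartan matrices.
\begin{enumerate}
\item Let $\Phi$ be an $\R$-linear equivalence between their stable categories that preserves distinguished triangles, up to the signs of the maps. Then $\delta_B(\Phi M,\Phi N)=\delta_A(M,N)$. In particular $\delta(\Omega M)=\delta(M)$.
\item We have $\delta(M,\Omega^2N)=\delta(N,M)$.
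\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $0\to X\to Y\to W\to0$ be exact. A map $M\to W$ that factors through a projective module lifts to $Y$. Hence
\begin{align*}
\delta(M,X)-\delta(M,Y)+\delta(M,W)&=\ell\big(\coker(\Hom(M,Y)\to\Hom(M,W))\big)\\
&=\ell\big(\coker(\underline{\Hom}(M,Y)\to\underline{\Hom}(M,W))\big).
\end{align*}
The two ends of this equation are invariant under stable isomorphism, so they agree for every distinguished triangle, over $A$ and over $B$. It follows that $N\mapsto\delta_B(\Phi M,\Phi N)-\delta_A(M,N)$ is additive on short exact sequences. It defines a homomorphism $\Lambda\to\Q$ that vanishes on $\Lambda_0$, and it is therefore zero.

(2) Apply $\Hom(M,-)$ to a minimal presentation $0\to\Omega^2N\to P_1\to P_0\to N\to0$ and take $\R$-duals, denoted by a star. This yields the exact sequence
$$0\to\Hom(N,M)\to\Hom(P_0,M)\to\Hom(P_1,M)\to\Hom(M,\Omega^2N)^*\to0.$$
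The claim follows by comparing lengths, as $[P_0]-[P_1]=[N]-[\Omega^2N]$.
\end{proof}

\begin{lemma}\label{lem:groups}
Let $H$ be a subgroup of $G$.
\begin{enumerate}
\item For an $\R H$-module $M$ and an $\R G$-module $N$ we have $\delta_G(M\up^G,N)=\delta_H(M,N\dn_H)$.
\item If $H$ is normal of order prime to $p$, then inflation from $G/H$ preserves the excess and takes projective-free modules to projective-free modules.
\item If $\R$ is a field and $H$ is normal of $p$-power index, then $\delta_G(M)\ge\delta_H(M\dn_H)/|G:H|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Frobenius reciprocity, for homomorphisms and for \eqref{eq:brauer}. Part (2) holds because $\R[G/H]$ is a direct factor of the ring $\R G$. For (3), consider $\End_H(M)$ as a module over the $p$-group $G/H$. Its socle is $\End_G(M)$, so it embeds in a free module of rank $\dim\End_G(M)$. This gives $\dim\End_G(M)\ge\dim\End_H(M)/|G:H|$. All $p$-regular elements lie in $H$, so that $\langle M,M\rangle_G=\langle M,M\rangle_H/|G:H|$.
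\end{proof}

\subsection{Counting Modules}

Let $A=\R G$. Let $T_i$ run through the simple modules, let $P_i$ be their projective covers, and write $q_i=|\End(T_i)|$ and $A\cong\bigoplus_iP_i^{d_i}$. We put $\kappa=\prod_i(1/q_i)_\infty>0$.

Suppose that $M\cong\bigoplus_jX_j^{m_j}$ with the $X_j$ indecomposable and pairwise non-isomorphic, and that the residue field of $\End(X_j)$ has $r_j$ elements. An endomorphism is invertible if and only if it is invertible modulo the radical, and so
\begin{equation}\label{eq:alpha}
\alpha(M):=\frac{|\Aut M|}{|\End M|}=\prod_j(1/r_j)_{m_j},\qquad 2^{-\ell(M)}\le\alpha(M)\le1.
\end{equation}

\begin{proposition}\label{prop:count}
Let $X$ be a module with socle $\bigoplus_iT_i^{c_i}$. The number of submodules of $A^n$ isomorphic to $X$ is
$$\frac{q^{n\ell(X)}\,\iota_n(X)}{|\Aut X|},\qquad\text{where}\quad \iota_n(X)=\prod_i\prod_{j=0}^{c_i-1}\big(1-q_i^{\,j-nd_i}\big).$$
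\end{proposition}

\begin{proof}
There are $q^{n\ell(X)}$ homomorphisms $X\to A^n$, and such a map is injective if and only if it is injective on $\soc X$. As $A^n$ is an injective module, the restriction of a uniformly random map is uniformly distributed in $\Hom(\soc X,\bigoplus_iT_i^{nd_i})$. It is therefore injective with probability $\iota_n(X)$.
\end{proof}

For quaternion Sylow subgroups we need to bound the number of isomorphism classes of modules. We use the following part of the classification of modules for semidihedral groups; an account of it is given in \cite[Appendix A]{gq}.

\begin{theorem}[\cite{bd,cb}]\label{thm:cb}
Let $H$ be a semidihedral $2$-group and let $F$ be a field containing $\F_4$. There is a set of words $w$ in a finite alphabet, and for each of them an algebra $C_w$ among
$$F,\qquad F[x]/(x^2-x),\qquad F[x,x^{-1}],\qquad F\langle x,y\rangle/(x^2-x,\,y^2-y)$$
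and a functor $S_w$ from $C_w$-modules to $FH$-modules, with the following properties. Every non-projective indecomposable $FH$-module is isomorphic to some $S_w(V)$ with $V$ indecomposable. As a vector space, $S_w(V)$ is a direct sum of copies of $V$, whose number is positive and at least half the length of $w$.
\end{theorem}

Grochow and Qiao \cite{gq} used this theorem to bound the number of indecomposable modules over the prime field. We argue in the same way for general $q$.

\begin{proposition}\label{prop:exp}
Let $q$ be even and let $S$ be generalized quaternion. There is a constant $C$ such that, for every $N$, there are at most $C^N$ isomorphism classes of $\F_qG$-modules of dimension $N$.
\end{proposition}

\begin{proof}
By the Noether-Deuring theorem we may replace $\F_q$ by $F=\F_{q^2}$. The group $S$ has index $2$ in a semidihedral group $H$. If $\dim S_w(V)=N\ge1$, then $w$ has length at most $2N$ and $\dim V\le N$. The number of such words is at most exponential in $N$, and so is the number of indecomposable $V$. For the first three algebras this follows from the rational canonical form. For the fourth, $V$ is determined by the kernels and images of $x$ and $y$, and it follows from the solution of the four subspace problem \cite{dr}. Thus the indecomposable $FH$-modules satisfy an exponential bound. Since $N$ has $2^{N-1}$ compositions, so do all $FH$-modules.

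A module of dimension $N$ has at most $2^N$ direct summands up to isomorphism. Every $FS$-module $M$ is a summand of $M\up^H\dn_S$, and every $FG$-module $M$ is a summand of $M\dn_S\up^G$. Hence an exponential bound passes from $H$ to $S$, and from $S$ to $G$.
\end{proof}

\section{The Density of Free Modules}\label{sec:dens}

Let $A=\R G$. We denote by $\psi(n,k)$ the proportion of free modules among the submodules of $A^n$ of size $|A|^k$. The \emph{density of the free modules} is the limit of $\psi(n,k)$ as $k\to\infty$ and $n-k\to\infty$. This includes the limit at any fixed rate $0<k/n<1$.

\subsection{A Series for the Density}

Let $\M$ be the set of isomorphism classes of projective-free modules, including $0$. For $M\in\M$ we put
$$\Xi(M)=\{\xi\in[M]+\Lambda_0\mid \ell(\xi)=0\},\qquad \theta(M)=\sum_{\xi\in\Xi(M)}q^{-\langle\xi,\xi\rangle},\qquad W(M)=\frac{q^{-\delta(M)}}{\alpha(M)}.$$
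As the form is positive definite, $\theta(M)$ is bounded by the finite constant $\sum_{\xi\in\Lambda}q^{-\langle\xi,\xi\rangle}$. We define
$$Z(\R G):=\sum_{M\in\M}\theta(M)W(M)\in[1,\infty].$$

\begin{theorem}\label{thm:series}
The density of the free modules exists and equals $1/Z(\R G)$, where $1/\infty=0$. In the same limit, a uniformly random submodule of $A^n$ of size $|A|^k$ has core $M$ with probability tending to $\theta(M)W(M)/Z(\R G)$.
\end{theorem}

\begin{proof}
The modules of size $|A|^k$ with core $M$ are the modules
$$X=M\oplus\bigoplus_iP_i^{kd_i+v_i},$$
where $\xi=[M]+\sum_iv_i[P_i]$ lies in $\Xi(M)$ and $kd_i+v_i\ge0$ for all $i$. We have $[X]=k[A]+\xi$ and $\langle A,\xi\rangle=\ell(\xi)=0$, so that
\begin{equation}\label{eq:end}
\ell(\End X)=k^2\ell(A)+\langle\xi,\xi\rangle+\delta(M).
\end{equation}
Let $\rho(M,\xi)$ be the number of submodules isomorphic to $X$, divided by the number of free submodules of rank $k$. We set $\rho(M,\xi)=0$ if some $kd_i+v_i$ is negative. Then $\psi(n,k)^{-1}=\sum_{M,\xi}\rho(M,\xi)$. If all $kd_i+v_i\ge0$, Proposition \ref{prop:count} gives
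$$\rho(M,\xi)=q^{-\langle\xi,\xi\rangle}\,W(M)\,\frac{\iota_n(X)}{\iota_n(A^k)}\prod_i\frac{(1/q_i)_{kd_i}}{(1/q_i)_{kd_i+v_i}}.$$
Since $\iota_n(X)\le1$ and $\iota_n(A^k)\ge\kappa$, we always have $\rho(M,\xi)\le\kappa^{-2}q^{-\langle\xi,\xi\rangle}W(M)$.

Fix $M$ and $\xi$. The multiplicity of $T_i$ in $\soc X$ differs from $kd_i$ by a constant. Hence $\iota_n(X)$ and $\iota_n(A^k)$ tend to $1$, and $\rho(M,\xi)\to q^{-\langle\xi,\xi\rangle}W(M)$. The first claim follows by dominated convergence if $Z(\R G)<\infty$, and by Fatou's lemma otherwise. The probability in the second claim is $\psi(n,k)\sum_\xi\rho(M,\xi)$, and dominated convergence applies to this sum in both cases.
\end{proof}

For the trivial group, $\theta(M)$ is $1$ if $s\mid\ell(M)$ and $0$ otherwise, and $Z(\R)$ is the series of \cite{bhkw}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\R$ be a commutative finite chain ring with residue characteristic $p$, and let $G$ be a finite group with Sylow $p$-subgroup $S$. The density of the free modules over $\R G$ is positive if and only if one of the following holds.
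\begin{enumerate}
\item[(a)] The order of $G$ is prime to $p$.
\item[(b)] The ring $\R$ is a field, $S$ is cyclic and $|N_G(S):C_G(S)|\le2$.
\item[(c)] The ring $\R$ is a field, $p=2$, $S$ is generalized quaternion and $G$ has a normal $2$-complement.
\end{enumerate}
\end{theorem}

The two directions are proved in the next two subsections. Both use the following facts about cyclic Sylow subgroups.

Suppose that $S$ is cyclic of order $d>1$. Put $e=|N_G(S):C_G(S)|$, which divides $p-1$, and let $Y\le S$ have order $p$. An automorphism of a cyclic $p$-group that has order prime to $p$ and fixes the elements of order $p$ is trivial. So $C_G(Y)$ has a normal $p$-complement $K$ by Burnside's transfer theorem. The Frattini argument gives $N_G(Y)=C_G(Y)N_G(S)$, and hence
\begin{equation}\label{eq:normalizer}
|N_G(Y):C_G(Y)|=e,\qquad N_G(Y)/K\cong C_d\rtimes C_e,
\end{equation}
where $C_e$ acts faithfully.

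Over a field of characteristic $p$, the group $C_d\rtimes C_e$ has one-dimensional simple modules $T_i$, $i\in\Z/e\Z$. Its indecomposable modules are the uniserial modules $U(i,j)$, $1\le j\le d$, with composition factors $T_i,T_{i+1},\dots,T_{i+j-1}$ from the top down. The projective ones are those with $j=d$ \cite{alperin}. Write $d=em+1$. The Cartan matrix is $I+mJ$, with $J$ the all-one matrix, and its inverse is $I-(m/d)J$. If $T_i$ occurs $c_i$ times as a composition factor of $M$, we obtain
\begin{equation}\label{eq:star}
\langle M,M\rangle=\sum_ic_i^2-\frac md\Big(\sum_ic_i\Big)^2.
\end{equation}

\subsection{Group Rings with Positive Density}

We say that an algebra has \emph{quadratic excess} if there is $c>0$ such that $\delta(M)\ge c\,\ell(\core M)^2$ for all modules $M$. This property is preserved by finite direct products and by Morita equivalence. Between algebras with finitely many indecomposable modules it is also preserved by the equivalences of Lemma \ref{lem:stable}(1), because $\ell(\core M)$ is then within constant factors of the number of non-projective indecomposable summands of $M$.

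\begin{proposition}\label{prop:ab}
In cases {\rm(a)} and {\rm(b)}, the ring $\R G$ has quadratic excess.
\end{proposition}

\begin{proof}
We start with a chain ring of nilpotency index $d$ whose simple module has length $f$ over $\R$. There is nothing to prove if $d=1$. Otherwise, let $M$ be projective-free, and let its $i$-th radical layer be a sum of $\mu_i$ simple modules. Then $\mu_d=0$ and $\ell(\End M)=f\sum_i\mu_i^2$. By \eqref{eq:localform} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:chain}
\delta(M)=f\Big(\sum_{i=1}^{d-1}\mu_i^2-\frac1d\Big(\sum_{i=1}^{d-1}\mu_i\Big)^2\Big)\ge\frac{\ell(M)^2}{fd(d-1)}.
\end{equation}
In case (a), the radical of $\R G$ is generated by the central element $\pi$. So $\R G$ is a product of matrix rings over chain rings, and we are done.

In case (b), the excess is unchanged by extension of scalars, and so is the dimension of the core (see the proof of \cite[Lemma 2.11]{bs}). We may thus work over $F=\overline{\F}_q$, and with one block at a time. Blocks of defect zero have only projective modules. Any other block has a cyclic defect group $D\ne1$. Its inertial quotient acts faithfully on the subgroup of order $p$ of $D$, so its order $e'$ is at most $2$ by \eqref{eq:normalizer}. The block is a Brauer tree algebra, and by \cite{rickard} its stable category is triangle equivalent to that of $FL$, where $L=D\rtimes C_{e'}$. It suffices to treat $FL$.

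If $e'=1$, this is a chain ring. If $e'=2$, then $d=|D|$ is odd. From $\Omega U(i,j)=U(i+j,d-j)$ we get $\Omega^2M\cong M\otimes T_1$ for every projective-free $M$, where $T_1$ is the sign module. Also $M\dn_D\up^L\cong M\oplus(M\otimes T_1)$, and $\delta_L(M\otimes T_1,M)=\delta_L(M,M\otimes T_1)$. Lemmas \ref{lem:groups}(1) and \ref{lem:stable}(2) now give
\begin{equation}\label{eq:half}
\delta_D(M\dn_D)=\delta_L(M)+\delta_L(M,\Omega^2M)=2\delta_L(M).
\end{equation}
Since $M\dn_D$ is projective-free, the claim follows from \eqref{eq:chain}.
\end{proof}

For case (c) we use a quantitative form of the fact that projectivity is detected on elementary abelian subgroups.

\begin{theorem}[{\cite[Theorem 3.7]{carlson}, see also \cite[Theorem 7.1]{bs}}]\label{thm:carlson}
There is a constant $B$, depending only on $G$ and $p$, such that every $\F_qG$-module $M$ satisfies
$\dim\core(M)\le B\max_E\dim\core(M\dn_E)$,
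where $E$ runs through the elementary abelian $p$-subgroups of $G$.
\end{theorem}

\begin{proposition}\label{prop:c}
In case {\rm(c)}, the ring $\R G$ has quadratic excess.
\end{proposition}

\begin{proof}
Let $K$ be the normal $2$-complement, let $E$ be the unique subgroup of order $2$ of $S$, and put $H=KE$. Then $H$ is normal in $G$ of $2$-power index, and it falls under case (b). By Lemma \ref{lem:groups}(3) and Proposition \ref{prop:ab} there is $c>0$ with
$$|G:H|\,\delta_G(M)\ge\delta_H(M\dn_H)\ge c\,(\dim\core(M\dn_H))^2\ge c\,(\dim\core(M\dn_E))^2.$$
Every non-trivial elementary abelian $2$-subgroup of $G$ is conjugate to $E$. By Theorem \ref{thm:carlson}, the last term is at least $cB^{-2}(\dim\core M)^2$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
In all three cases there is a constant $C$ such that at most $C^N$ isomorphism classes of modules have length $N$. In cases (a) and (b) this holds because there are finitely many indecomposable modules, and in case (c) it is Proposition \ref{prop:exp}. Together with \eqref{eq:alpha} and quadratic excess, this yields
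\begin{equation}\label{eq:mass}
\sum_{M\in\M}W(M)\le\sum_{N\ge0}(2C)^Nq^{-cN^2}<\infty.
\end{equation}
As $\theta$ is bounded, $Z(\R G)$ is finite.
\end{proof}

Equation \eqref{eq:half} also gives the exact density for the dihedral groups of order twice a power of $p$.

\begin{corollary}\label{cor:dihedral}
Let $p$ be odd, let $d>1$ be a power of $p$ and let $G$ be dihedral of order $2d$. The density of the free modules over $\F_qG$ is the reciprocal of
$$\Big(\sum_{i\in\Z}q^{-2i^2}\Big)\sum_{\substack{a_1,b_1,\dots,a_{d-1},b_{d-1}\ge0\\ d\,\mid\,\mu_1+\dots+\mu_{d-1}}}\frac{(1/q)^{\frac12\left(\mu_1^2+\dots+\mu_{d-1}^2-(\mu_1+\dots+\mu_{d-1})^2/d\right)}}{\prod_{j=1}^{d-1}(1/q)_{a_j}(1/q)_{b_j}},$$
where $\mu_i=\sum_{j\ge i}(a_j+b_j)$.
\end{corollary}

\begin{proof}
For $M=\bigoplus_{j<d}U(0,j)^{a_j}\oplus U(1,j)^{b_j}$, the term of the second sum is $W(M)$, by \eqref{eq:alpha}, \eqref{eq:chain} and \eqref{eq:half}. The Cartan determinant is $d$, so $\Lambda_0$ consists of all classes of dimension divisible by $d$. Hence $\Xi(M)$ is empty unless $d\mid\dim M$, and then it consists of the multiples of $\xi=[T_0]-[T_1]$. We have $\langle\xi,\xi\rangle=2$ by \eqref{eq:star}.
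\end{proof}

\subsection{Group Rings with Density Zero}

By a \emph{family of bounded excess} we mean an infinite subset of $\M$ on which $\delta$ is bounded above.

\begin{lemma}\label{lem:family}
If $\R G$ has a family of bounded excess, then $Z(\R G)=\infty$.
\end{lemma}

\begin{proof}
Let $h=|\Lambda:\Lambda_0|$. For $M$ in the family we have $0\in\Xi(M^h)$, so $\theta(M^h)\ge1$. Moreover $W(M^h)\ge q^{-h^2\delta(M)}$. The modules $M^h$ are pairwise non-isomorphic, and so infinitely many terms of the series exceed a fixed positive number.
\end{proof}

We construct such a family for every pair $(\R,G)$ not listed in Theorem \ref{thm:main}. Suppose that $A$ is free over a local self-injective subalgebra $A_0$, and that $T$ is an $A$-module whose restriction to $A_0$ is simple. A projective resolution of $T$ restricts to a free one over $A_0$, and therefore
\begin{equation}\label{eq:sub}
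\ell(\Omega_A^jT)\ge\ell(\Omega_{A_0}^jT).
\end{equation}

\begin{proposition}\label{prop:rank}
Suppose that $p$ divides $|G|$, and that $s\ge2$ or $G$ contains $C_p\times C_p$. Then $\R G$ has a family of bounded excess.
\end{proposition}

\begin{proof}
Take $A_0=\R C_p$ if $s\ge2$, and $A_0=\F_q[C_p\times C_p]$ otherwise. In the first case $\R=V/\pi^sV$ for a complete discrete valuation ring $V$, and $A_0=V[[y]]/(\pi^s,(1+y)^p-1)$. In both cases $A_0$ is an artinian complete intersection of embedding dimension $2$, so $\Omega_{A_0}^j\F_q$ needs $j+1$ generators \cite{tate}. By \eqref{eq:sub} the syzygies of the trivial $\R G$-module $\F_q$ have unbounded length. They all have the same excess by Lemma \ref{lem:stable}(1).
\end{proof}

In the remaining cases $\R$ is a field and $S$ is cyclic or generalized quaternion. Every module is then periodic, and the syzygies of a single module no longer suffice.

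\begin{proposition}\label{prop:three}
If $S$ is cyclic and $e=|N_G(S):C_G(S)|\ge3$, then $\F_qG$ has a family of bounded excess.
\end{proposition}

\begin{proof}
It is enough to find one non-projective module of excess at most $0$, as the direct powers of its core then form such a family. We first do this for $C_d\rtimes C_e$, where $d=|S|=em+1$.

If $e\ge4$, take $M=U(0,2)$. Then $\dim\End M=1$, and \eqref{eq:star} gives $\delta(M)=-1+4m/d<0$.

If $e=3$, take $M=U(0,2)\oplus U(0,d-2)$. The endomorphism rings of the two summands have dimensions $1$ and $m$. The first summand is both a submodule and a quotient of the second, and the space of homomorphisms in either direction has dimension $1$. So $\dim\End M=m+3$. The composition multiplicities of $M$ are $m+1,m+1,m-1$, with sum $d$. Hence
$$\langle M,M\rangle=2(m+1)^2+(m-1)^2-m(3m+1)=m+3,$$
and $\delta(M)=0$.

Now inflate $M$ to $H=N_G(Y)$ by means of \eqref{eq:normalizer}. The only subgroup of order $p$ of $H$ is $Y$, so $H\cap gHg^{-1}$ has order prime to $p$ for $g\notin H$. By the Mackey formula, $M\up^G\dn_H$ is the direct sum of $M$ and a projective module. Thus $M\up^G$ is not projective, and Lemma \ref{lem:groups} gives $\delta_G(M\up^G)=\delta_H(M)\le0$.
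\end{proof}

For quaternion Sylow subgroups we take syzygies over the endomorphism ring of a projective module, where they need not be periodic, and carry them back to the group.

\begin{lemma}\label{lem:corner}
Let $\eps$ be a primitive idempotent of $A=\F_qG$. Put $P=A\eps$ and $\Gamma=\eps A\eps$, and let $T$ be the simple $\Gamma$-module. Suppose that the modules $B_j=\Omega^j_\Gamma T$ have unbounded dimension. Then the $A$-modules $M_j=P\otimes_\Gamma B_j$ are indecomposable, have unbounded dimension and satisfy $\delta_A(M_j)\le\delta_\Gamma(T)$. An automorphism of $G$ that fixes the isomorphism class of $P$ fixes that of each $M_j$.
\end{lemma}

\begin{proof}
We have $\eps M_j\cong B_j$, and so $\End_A(M_j)\cong\End_\Gamma(B_j)$ by adjunction. As $B_j$ is indecomposable, this proves the first two claims. Next, $\langle P,M_j\rangle=\dim B_j$ and $\langle P,P\rangle=\dim\Gamma$. The Cauchy-Schwarz inequality for the form \eqref{eq:brauer} gives $\langle M_j,M_j\rangle\ge(\dim B_j)^2/\dim\Gamma$. By \eqref{eq:localform} and Lemma \ref{lem:stable}(1),
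$$\delta_A(M_j)\le\dim\End_\Gamma(B_j)-\frac{(\dim B_j)^2}{\dim\Gamma}=\delta_\Gamma(B_j)=\delta_\Gamma(T).$$
Finally, an automorphism of $A$ that fixes the class of $P$ can be composed with an inner automorphism so that it fixes $\eps$. It then acts on $\Gamma$, and it fixes the classes of $T$, of $B_j$ and of $M_j$.
\end{proof}

The hypothesis of this lemma will be checked by means of the next one.

\begin{lemma}\label{lem:four}
Let $\Gamma$ be a local self-injective algebra of dimension $4$ over a field $F$, with residue field $F$. If $\Gamma$ is not a chain ring, then $\dim\Omega^jF=2j+1$ for all $j\ge0$.
\end{lemma}

\begin{proof}
The socle of $\Gamma$ is simple, so its radical layers have dimensions $1,2,1$. Suppose that $\Omega^jF$ has dimension $2j+1$ and top of dimension $j+1$, as is the case for $j=0$. Then $\Omega^{j+1}F$ has dimension $2j+3$ and socle of dimension $j+1$. It is indecomposable, it is not simple, and it is killed by $\soc\Gamma$, which is the square of the radical. Hence its radical equals its socle, and its top has dimension $j+2$.
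\end{proof}

The Brauer-Suzuki theorem and the classification of the groups with dihedral Sylow $2$-subgroups have the following well-known consequence.

\begin{theorem}[\cite{brs,gw}]\label{thm:gw}
Let $G$ have generalized quaternion Sylow $2$-subgroups and no non-trivial normal subgroup of odd order. If $G$ is not a $2$-group, then it has a normal subgroup isomorphic to $\SL_2(r)$ for an odd prime power $r$, or to the double cover $2.A_7$.
\end{theorem}

\begin{lemma}\label{lem:hecke}
Let $q$ be even, and let $G$ be $\SL_2(r)$ with $r$ odd, or $2.A_7$. Then $\F_qG$ has a primitive idempotent that satisfies the hypothesis of Lemma \ref{lem:corner} and for which the class of $P$ is fixed by all automorphisms of $G$.
\end{lemma}

\begin{proof}
In both cases $\Gamma$ will be defined over $\F_2$, with residue field $\F_2$. The dimensions of the syzygies of its simple module then do not depend on the ground field.

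\emph{The group $\SL_2(r)$.} Let $U$ be the group of upper unitriangular matrices and let $D$ be the diagonal torus. Write $D=\langle t\rangle\times D'$, where $|D'|$ is odd and the order $2m$ of $t$ is a power of $2$. The group $UD'$ has odd order, so the sum $\eps$ of its elements is an idempotent. With $w=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ we put
$$a=t\eps,\qquad b=\eps w\eps,\qquad z=a^m,\qquad\sigma=\sum_{i=0}^{2m-1}a^i.$$
By the Bruhat decomposition, the elements $a^i$ and $a^ib$, $0\le i<2m$, form a basis of $\Gamma$. They satisfy
\begin{equation}\label{eq:hecke}
a^{2m}=1,\qquad ba=a^{-1}b,\qquad b^2=z+\sigma b,
\end{equation}
a special case of the relations of Yokonuma \cite{yokonuma}. To see the last one, note that $w$ normalizes $D'$, so that $b^2=\sum_{g\in U}\eps wgw\eps$. The term $g=1$ is $z$. The other elements $wgw$ meet each double coset $UhwU$, $h\in D$, exactly once, and they contribute $|D'|\sigma b=\sigma b$.

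The element $a-1$ generates a nilpotent ideal, and modulo this ideal $b^2=1$. So $\Gamma$ is local. Hence the permutation module $P$ is the projective cover of the trivial module, and its class is fixed by all automorphisms.

We now work over a field $F$ containing a primitive cube root of unity $\omega$. Let the bar denote the $F$-linear automorphism of $F[a]$ with $\bar a=a^{-1}$. We claim that there are $x\in F[a]$ and a unit $y\in F[a]$ such that $u=x+yb$ satisfies
\begin{equation}\label{eq:u}
u^2=(1+z)u.
\end{equation}
For $m=1$ take $x=y=1$. For $m\ge2$, write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0$ collects the even powers of $a$ and $\sigma_1$ the odd ones. Put
$$x=\sum_{0<i<m}a^i,\qquad y=\begin{cases}\omega+\omega^2a&\text{if }m=2,\\ 1+\sum_{0\le i<m/2}a^{4i+1}&\text{if }m\ge4.\end{cases}$$
The coefficients of $y$ sum to $1$, so $y$ is a unit and $\bar y\sigma=\sigma$. Direct expansion gives
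$$y\bar y=1+\sigma_1,\qquad x+\bar x=(1+z)x=\sigma+1+z,\qquad x^2=\sigma_0+1,\qquad z\sigma_1=\sigma_1.$$
From \eqref{eq:hecke} we obtain
$$u^2=x^2+y\bar yz+(x+\bar x+\bar y\sigma)yb=(\sigma+1+z)+(1+z)yb=(1+z)u,$$
which proves the claim.

By \eqref{eq:u}, the elements $1$, $1+z$, $u$ and $v=(1+z)u$ form a basis of a commutative local subalgebra $\Gamma_0$. Its socle and the square of its radical both equal $Fv$. So $\Gamma_0$ is self-injective and is not a chain ring. The number of free summands of the left $\Gamma_0$-module $\Gamma$ is $\dim v\Gamma$. The elements
$$va^i=(1+z)xa^i+(1+z)ya^{-i}b,\qquad 0\le i<m,$$
are linearly independent, as $y$ is a unit. Since $\dim\Gamma=4m$, it follows that $\Gamma$ is free over $\Gamma_0$. We conclude by \eqref{eq:sub} and Lemma \ref{lem:four}.

\emph{The group $2.A_7$.} This group has exactly one irreducible $2$-modular Brauer character of degree $20$ \cite{atlas}. The corresponding module is therefore defined over $\F_2$, and its class is fixed by all automorphisms. The character of its projective cover $P$ is the sum of four ordinary irreducible characters, of degrees $21,35,20,36$. The central involution $z$ acts trivially in the first two and as $-1$ in the last two.

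Lift $P$ to a projective $\Z_2G$-lattice, with endomorphism ring $\widehat\Gamma$. The four characters have distinct degrees and multiplicity one, so each is afforded over $\Q_2$. Hence $\widehat\Gamma$ is a local subring of finite index in $\Z_2^4$, and $\Gamma\cong\widehat\Gamma/2\widehat\Gamma$ has dimension $4$. The maximal ideal $\mathfrak m$ of $\widehat\Gamma$ is the kernel of each coordinate modulo $2$. So the four coordinates of an element of $\widehat\Gamma$ agree modulo $2$, and those of an element of $\mathfrak m^2+2\widehat\Gamma$ agree modulo $4$.

It follows that $z-1=(0,0,-2,-2)$ does not map into the square of the radical of $\Gamma$. But $(z-1)^2=0$ in $\Gamma$, and in a chain ring of length $4$ every element of square zero lies in the square of the radical. Thus $\Gamma$ is not a chain ring, and Lemma \ref{lem:four} applies.
\end{proof}

\begin{proposition}\label{prop:quat}
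Let $q$ be even. If $S$ is generalized quaternion and $G$ has no normal $2$-complement, then $\F_qG$ has a family of bounded excess.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:groups}(2) we may factor out the largest normal subgroup of odd order. Then $G$ is not a $2$-group, and it has a normal subgroup $H$ as in Theorem \ref{thm:gw}. Lemmas \ref{lem:corner} and \ref{lem:hecke} provide indecomposable $\F_qH$-modules $M_j$ of unbounded dimension, with excess bounded above, which are stable under conjugation by $G$. We discard any that are projective. Then $M_j\up^G\dn_H\cong M_j^{|G:H|}$. So $M_j\up^G$ is projective-free, and $\delta_G(M_j\up^G)=|G:H|\,\delta_H(M_j)$ by Lemma \ref{lem:groups}(1).
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
A $p$-group without a subgroup $C_p\times C_p$ is cyclic or generalized quaternion. So if none of (a), (b), (c) holds, then one of Propositions \ref{prop:rank}, \ref{prop:three} and \ref{prop:quat} applies. The density is zero by Lemma \ref{lem:family} and Theorem \ref{thm:series}.
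\end{proof}

\section{Connections to Coding Theory and Linear Groups}\label{sec:codes}

\begin{definition}
A \emph{quasi-$G$ code} of index $n$ over $\R$ is a submodule of $(\R G)^n$. It is a linear code of length $n|G|$ over $\R$, and if its size is $|\R G|^k$ then its rate is $k/n$.
\end{definition}

Such a code is free exactly when it has a generator matrix over $\R G$ with $k$ rows, that is, a bijective $G$-equivariant linear encoder defined on $(\R G)^k$. For a uniformly random quasi-$G$ code of size $|\R G|^k$, with $k,n-k\to\infty$, Theorems \ref{thm:series} and \ref{thm:main} give the following alternative.
\begin{enumerate}
\item In cases (a), (b) and (c) the code is free with positive limiting probability. Its core converges in distribution, and the limit law does not depend on the rate.
\item In all other cases the size of the core tends to infinity in probability. In particular, even the projective codes have density zero.
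\end{enumerate}
Over a field, only $G$ and the characteristic determine which alternative holds. Table \ref{table} gives some instances.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
$p$ & Positive density & Density zero\\\hline
$2$ & $C_8$,\ $S_3$,\ $Q_8$,\ $Q_{16}$,\ $Q_8\times C_3$ & $C_2\times C_2$,\ $A_5$,\ $\SL_2(3)$,\ $\SL_2(5)$\\
$3$ & $S_3$,\ $S_4$,\ $A_5$,\ $S_5$ & $C_3\times C_3$,\ $A_6$\\
$5$ & $A_5$,\ $A_6$ & $S_5$,\ $A_7$\\
$7$ & $C_{21}$,\ $\SL_2(8)$ & non-abelian of order $21$,\ $\mathrm{PSL}_2(7)$\\\hline
\end{tabular}
\end{center}
\caption{Free quasi-$G$ codes over a finite field of characteristic $p$}\label{table}
\end{table}

\begin{example}
By Corollary \ref{cor:dihedral}, the free ternary quasi-$S_3$ codes have density approximately $0.16$. For the subgroup $C_3$, whose group algebra is a chain ring, the value is approximately $0.80$ \cite{bhkw}.
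\end{example}

\subsection{The Number of Homomorphisms to a General Linear Group}

The series $Z(\F_qG)$ also governs the number of representations of $G$.

\begin{theorem}\label{thm:hom}
Fix a finite group $G$ and a prime power $q$, and put
$$h(N)=\frac{|\Hom(G,\GL_N(\F_q))|}{q^{(1-1/|G|)N^2}}.$$
If $(\F_q,G)$ satisfies {\rm(a)}, {\rm(b)} or {\rm(c)}, then $h(N)$ lies between two positive constants for all $N$, and it tends to $\kappa^{-1}(1/q)_\infty Z(\F_qG)$ along the multiples of $|G|$. Otherwise it tends to infinity along the multiples of $|G|$.
\end{theorem}

\begin{proof}
Let $A=\F_qG$. A module $X$ of dimension $N$ arises from exactly $|\GL_N(\F_q)|/|\Aut X|$ homomorphisms. Put $M=\core X$ and $\xi=[X]-(N/|G|)[A]$. The computation \eqref{eq:end} remains valid with $k=N/|G|$, and it gives
$$h(N)=(1/q)_N\sum_{\dim X=N}\frac{q^{-\delta(M)-\langle\xi,\xi\rangle}}{\alpha(X)}.$$
For fixed $N$, the module $X$ is determined by $M$ and by $\xi$, which lies in the lattice $|G|^{-1}\Lambda$. Since $\alpha(X)\ge\kappa\,\alpha(M)$, the upper bound follows from \eqref{eq:mass}. For the lower bound take $X=A^i\oplus\F_q^j$ with $0\le j<|G|$; the pair $(M,\xi)$ then depends only on $j$.

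If $N\to\infty$ through multiples of $|G|$, then the pairs that occur satisfy $\xi\in\Xi(M)$. Each such pair occurs for all large $N$, with $\alpha(X)\to\kappa\,\alpha(M)$. The two limits follow as in the proof of Theorem \ref{thm:series}, together with Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Two questions are left open. For generalized quaternion groups we have proved that the density is positive, but we have not evaluated it. For chain rings the corresponding series is a sum of quotients of theta functions \cite{do}.

\begin{problem}
Find an explicit $q$-series for $Z(\F_qQ_8)$, where $q$ is even.
\end{problem}

The proof of convergence for $\F_qQ_8$ combines quadratic excess with an exponential bound on the number of modules. Such a bound is not available for rings of wild representation type, so a different argument would be needed there.

\begin{problem}
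Determine the non-commutative finite local rings over which the free modules have positive density. In particular, decide whether one of them has wild representation type.
\end{problem}

\end{document}
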